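\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\opt}{\mathit{opt}}

\begin{document}
\title{A Deterministic Real-Time Algorithm for Optimal Partitioning with Subpolynomial Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of Jackson \emph{et al.} finds an optimal partition of $N$ data cells in time $O(N^2)$, and in real-time use it spends $O(N)$ time on each new cell. This letter gives a deterministic algorithm that maintains the exact optimum in worst-case time $N^{o(1)}$ per cell. It applies when the fitness of a block is a log-likelihood maximized over one real parameter, and each cell contributes a piecewise polynomial of bounded degree with a bounded number of pieces. Neither convexity nor continuity is needed, and nothing is assumed about the data. Minimum and maximum block lengths, and piecewise linear penalties on block length, are allowed. The main tool is a data structure that maintains the maximum of a piecewise polynomial while polynomials are added to it on intervals.
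\end{abstract}

\section{Introduction: The Problem}

Changepoint detection, denoising and adaptive binning all call for cutting a sequence of $N$ data cells into blocks of consecutive cells. Write $(j,n]$ for the block of cells $j+1,\dots,n$, and let $g(j,n)$ be its fitness. The fitness of a partition is the sum over its blocks. Jackson \emph{et al.} \cite{jackson} proved that the best fitness $\opt(n)$ of a partition of the first $n$ cells satisfies $\opt(0)=0$ and
\begin{equation}
\opt(n)=\max_{0\le j<n}\{\opt(j)+g(j,n)\}.
\label{rec}
\end{equation}
If a maximizing $j$ is saved for each $n$, an optimal partition can be read off backwards. The method is deterministic, and it works in real time: $\opt(n)$ is known before cell $n+1$ is read. We call the time spent on one cell the \emph{delay}. Here the delay is $O(N)$ and the total time is $O(N^2)$.

If nothing is known about $g$, every block must be examined, since the one left out may be the only block of nonzero fitness. A faster method has to use the form of $g$. We consider
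\begin{equation}
\begin{split}
g(j,n)&=\sup_{\theta\in\Theta}C_{j,n}(\theta)-\beta(n-j),\\
C_{j,n}&=\ell_{j+1}+\dots+\ell_n ,
\end{split}
\label{fit}
\end{equation}
where $\ell_i$ is the log-likelihood, or negative loss, of cell $i$, and $\Theta=[\theta_-,\theta_+)$ is a bounded interval.

Fix an integer $d\ge1$. Throughout, \emph{polynomial} means a real polynomial of degree at most $d$. We make two assumptions.
\begin{itemize}
\item Each $\ell_i$ is given as a list of at most $b$ \emph{pieces}. These are intervals $[\kappa,\kappa')$ that partition $\Theta$, on each of which $\ell_i$ is a polynomial. The points between pieces are its \emph{knots}.
\item The penalty $\beta$ is affine on each of $\rho$ disjoint ranges of block lengths, and is $+\infty$ at all other lengths.
\end{itemize}
A constant penalty per block, with or without limits on block length, has $\rho=1$.

We give a deterministic real-time algorithm whose delay is $O(\rho\,b\,\Delta)$ on every input, where
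\begin{equation}
\Delta=2^{\,c\sqrt{\log L\,\log\log L}},\qquad L=bN,
\label{delta}
\end{equation}
and $c$ depends only on $d$. For bounded $b$ and $\rho$, the delay is $N^{o(1)}$ and the total time is $N^{1+o(1)}$. Every additive fitness can be put in the form (\ref{fit}) with $b=O(N)$, as shown in Section~\ref{apps}, so $b$ interpolates between almost linear time and the general quadratic case.

As in \cite{jackson}, operations on real numbers have unit cost. We count among them finding the real roots of a univariate polynomial whose degree is bounded in terms of $d$. We assume that $N\ge4$, or an upper bound for it, is known in advance. Logarithms are to base 2, and implied constants may depend on $d$.

Recursions like (\ref{rec}) go back to Bellman \cite{bellman}; see also \cite{auger}. Most later work gains speed by discarding candidates $j$. PELT \cite{pelt} has linear expected cost when changes are frequent, but is quadratic in the worst case. Functional pruning \cite{rigaill,johnson,fpop} exchanges the maximizations over $j$ and $\theta$, an idea we also use. The closest earlier result is that of Fearnhead and Rigaill \cite{robust}, who treat piecewise quadratic losses in real time. They prove total time $O(N^2)$ for convex losses and $O(N^3)$ for the truncated quadratic, or biweight, loss. For absolute error, \cite{l1} gives $O(N^2)$. The recent pruning rules of \cite{dust,papillon} are very fast on typical data. Linear time is possible under the quadrangle inequality \cite{larmore}, which (\ref{fit}) does not satisfy in general. We know of no published subquadratic worst-case bound for (\ref{fit}), even for least squares.

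Our data structure extends the convex hull tree of Overmars and van Leeuwen \cite{ovl}, in which each node stores a line tangent to its two children. Theorem~\ref{support} below is a polynomial form of known results on common tangents of separated convex bodies \cite{cappell,barany}, and is proved here for completeness. The nested search for these tangents resembles sink finding in grid orientations \cite{grid}. Static range emptiness searching with curved ranges is treated in \cite{shaul}, and dynamic discrete envelopes in \cite{shenbao}. We also use path copying \cite{driscoll}, background rebuilding \cite{ovl2}, and standard bounds on envelopes \cite{sa,harpeled}.

\section{Common Supports: Maintaining the Maximum of a Sum}

A set $X$ of points $(\theta,y)$ lies \emph{over} an interval $I$ if all its abscissae are in $I$. A polynomial $p$ \emph{covers} $X$ if $y\le p(\theta)$ for all $(\theta,y)\in X$. It \emph{supports} $X$ if it also passes through a point of $X$, called a \emph{contact point}.

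Suppose that $p$ and $p'$ both support a set over $I$. Then $p-p'\le0$ at a contact point of $p$, and $p-p'\ge0$ at a contact point of $p'$. Therefore
\begin{equation}
p-p'\ \mbox{ has a zero in } I.
\label{zero}
\end{equation}

A \emph{ladder} over $I$ is a set $\Lambda$ of polynomials with two properties: distinct members agree at no point of $I$, and every nonempty compact set $X$ over $I$ is supported by some member. That member is unique by (\ref{zero}), and we write it $\Lambda(X)$.

The members of a ladder are totally ordered by their values on $I$, and two of them can be compared at any one point of $I$. Comparison at a contact point shows that $\Lambda(X)$ is the lowest member that covers $X$. Hence
\begin{equation}
\Lambda(X\cup Y)=\max\{\Lambda(X),\Lambda(Y)\}.
\label{union}
\end{equation}
The vertical translates of any one polynomial form a ladder. The next theorem provides others.

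\begin{theorem}[Common Support]
\label{support}
Let $X_0,\dots,X_d$ be nonempty compact sets lying over pairwise disjoint compact intervals $I_0,\dots,I_d$. Exactly one polynomial supports all of them. For each $k$, the polynomials that support every $X_i$ with $i\ne k$ form a ladder over $I_k$.
\end{theorem}

\noindent{\bf Proof 1:}
By symmetry take $k=0$. Let $p\ne p'$ both support $X_1,\dots,X_d$. By (\ref{zero}), $p-p'$ has a zero in each of $I_1,\dots,I_d$, so it has none in $I_0$. This gives the first ladder property and, again by (\ref{zero}), uniqueness.

We prove existence by induction on the number of sets with more than one point. If there are none, interpolate. Otherwise suppose $X_0$ is such a set. For $z\in X_0$, let $p_z$ be the common support of $\{z\},X_1,\dots,X_d$. Each $p_z$ passes through a point of every $X_i$. These points are bounded and their abscissae are uniformly separated, so by Lagrange's formula the coefficients of the $p_z$ are bounded.

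Fix $\theta_0\in I_0$ and choose $z_m\in X_0$ with $p_{z_m}(\theta_0)\to\sup_z p_z(\theta_0)$. After passing to a subsequence, $z_m\to z^*\in X_0$ and $p_{z_m}\to p$. Then $p$ passes through $z^*$. It supports $X_1,\dots,X_d$, because $\max_{(\theta,y)\in X_i}(y-p(\theta))$ is continuous in $p$. For every $z\in X_0$ we have $p(\theta_0)\ge p_z(\theta_0)$, so $p\ge p_z$ on $I_0$ by the first paragraph. Thus $p$ covers $X_0$, and so supports it.

Since $X_0$ was arbitrary, existence is also the second ladder property. \hfill$\Box$

\begin{theorem}[Dynamic Maximum]
\label{dynamic}
Let $H\ge2$. There is a deterministic data structure that represents a piecewise polynomial $f$ on $\Theta$, initially zero, and performs each of the following operations in worst-case time $2^{O(\sqrt{\log H})}$.
\begin{itemize}
\item $\mathit{Add}(\kappa,p)$ adds the polynomial $p$ to $f$ on $[\kappa,\theta_+)$.
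\item $\mathit{Sup}$ returns $\sup f$, together with an interval $[\kappa,\kappa')$ on which $f$ has this supremum. No position of an earlier $\mathit{Add}$ is interior to this interval.
\item $\mathit{Copy}$ returns an independent copy of the structure.
\end{itemize}
The history of each copy may contain up to $H$ additions.
\end{theorem}

The idea is that a common support of $d+1$ parts of the graph of $f$ lets a search discard one of those parts unseen. A search therefore enters only a bounded number of children of any node, however many children there are. Common supports survive the addition of a polynomial to all the parts, and they can be recomputed by the same search.

\medskip
\noindent{\bf Proof 2:}
\emph{The tree.} Put $r=2^{\lceil\sqrt{\log H}\rceil}$. The positions of past additions cut $\Theta$ into at most $H+1$ intervals of positive length. These are the leaves, in order, of a B-tree. All leaves have the same depth. Every internal node has at most $2r$ children, and at least $r$ unless it is the root. The height is thus $h=O(\sqrt{\log H})$. Each node $u$ stores the closure $I_u$ of the union of its leaves.

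The pointer to a child $v$ carries a polynomial $p_v$. On each leaf, $f$ is the sum of the polynomials on the path from the root. Write $X+p=\{(\theta,y+p(\theta)):(\theta,y)\in X\}$, and define
\[
G_u=I_u\times\{0\}\quad\mbox{or}\quad G_u=\bigcup_{v}\,(G_v+p_v),
\]
according as $u$ is a leaf or has children $v$. At the root this set is the union of the closed arcs of the graph of $f$, and its greatest ordinate is $\sup f$.

Number the children of $u$ from left to right. Children of equal parity have disjoint intervals $I_v$, since a child of positive length lies between any two of them. For every choice of $d+1$ children of equal parity, a \emph{table} at $u$ stores the common support of their sets $G_v+p_v$. It also stores a contact point in each set, and the leaf on whose arc that point lies. The table depends only on the subtree of $u$.

An \emph{object} is either a single point or a set $G_u+p$, represented by the pair $(u,p)$. It is \emph{elementary} if it is a point or if $u$ is a leaf. The children of $(u,p)$ are the objects $(v,p+p_v)$. Their common supports and contact points are those in the table at $u$, shifted by $p$.

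\emph{Searching.} Let $X=(u,p)$, and let $\Lambda$ be a ladder over $I_u$ that we can evaluate on elementary objects. If $X$ is elementary, we evaluate $\Lambda(X)$ directly. Otherwise we proceed as follows.
\begin{enumerate}
\item While some $d+1$ children $X_0,\dots,X_d$ of equal parity remain, look up their common support $t$ and contact points $z_0,\dots,z_d$. Record $p^*=\max_i\Lambda(\{z_i\})$ as a candidate. Discard one $X_i$ such that $p^*\ge t$ on the whole interval of $X_i$.
\item Compute $\Lambda$ recursively on the remaining children, of which there are at most $2d$. Record the results as candidates.
\item Return the highest candidate, with the elementary object that produced it.
\end{enumerate}

The child required in step 1 exists. This is clear if $p^*=t$. Otherwise $p^*-t$ has at most $d$ zeros, so it has none on the interval of some $X_i$. Now $p^*$ covers $z_i$ and $t$ passes through $z_i$. Hence $p^*-t$ is nonnegative at one point of that interval, and so positive on all of it.

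Since $t$ covers the discarded child, so does $p^*$, and therefore $\Lambda(X_i)\le p^*$. Every candidate is the value of $\Lambda$ on a subset of $X$. By (\ref{union}), the search returns $\Lambda(X)$.

The search visits $O((2d)^h)$ nodes and does $O(r)$ work at each. Its operations, including evaluations of $\Lambda$ on elementary objects, thus number at most
\[
q=O\bigl(r(2d)^h\bigr)=2^{O(\sqrt{\log H})}.
\]
To perform $\mathit{Sup}$, search the root with the ladder of constants. The elementary object returned is a leaf, or a point stored with its leaf, and that leaf is the required interval.

\emph{Computing a common support.} Let $X_0,\dots,X_d$ be objects over disjoint compact intervals, with valid tables in their subtrees.

If all of them are elementary, $O(1)$ operations suffice. Indeed, the statement that $t$ supports $d+1$ given arcs or points is a first-order formula over the reals of fixed size. By quantifier elimination \cite{bpr}, each coefficient of $t$ is characterized by a fixed Boolean combination of polynomial inequalities in that coefficient and the data. Exactly one value satisfies it. That value is a root of one of the nonzero univariate polynomials involved, since otherwise its neighbors would satisfy it too. We test all these roots.

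Otherwise choose a non-elementary $X_k$, and let $\Lambda$ be the ladder of polynomials that support the other $d$ objects (Theorem~\ref{support}). The common support is $\Lambda(X_k)$, which we find by searching $X_k$. Each evaluation of $\Lambda$ in this search is a common support problem with one fewer non-elementary object, and is solved recursively. The total cost is $O(q^{d+1})$.

Once $t$ is known, we search each $X_i$ with the ladder of vertical translates of $t$. This gives a contact point and its leaf. The whole table of a node can therefore be built from the tables below it in time $O((2r)^{d+1}q^{d+1})$.

\emph{Updating.} To perform $\mathit{Add}(\kappa,p)$, find the leaf containing $\kappa$. If $\kappa$ is interior to it, split it at $\kappa$ into two leaves whose pointers carry the old polynomial. Consider the path from the root to the leaf that starts at $\kappa$. Add $p$ to the last pointer of this path, and to every pointer that leaves the path to the right.

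Then move up the path, splitting any node with $2r+1$ children into nodes with $r$ and $r+1$ children. Both halves inherit the polynomial of the old pointer. If the root splits, the two pointers of the new root carry zero. Rebuild, from the bottom up, the tables of the $O(h)$ nodes on the path or split from it. No other node has a changed subtree, so all other tables remain valid. The time is $O(h(2rq)^{d+1})=2^{O(\sqrt{\log H})}$.

Finally, make all these changes in fresh copies of the affected nodes. Existing nodes are then never altered, and $\mathit{Copy}$ only duplicates the pointer to the root. \hfill$\Box$

\medskip
A function with $m$ pieces is added to $f$ by $m$ calls to $\mathit{Add}$. There is one call at the left end of each piece, and its argument is the difference between that piece's polynomial and the previous one (zero for the first piece).

\section{Dynamic Programming: Finding Optimal Partitions in Real Time}

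We handle the candidates $j$ in (\ref{rec}) in batches. Let $J=\{j_0,\dots,e\}$ be a set of $m$ consecutive indices with weights $w(j)\in\mathbb{R}\cup\{-\infty\}$, not all $-\infty$. Its \emph{envelope} is
\[
U_J(\theta)=\max_{j\in J}\{w(j)+C_{j,e}(\theta)\},
\]
where $C_{e,e}=0$. For every $n\ge e$,
\begin{equation}
\max_{j\in J}\{w(j)+\sup C_{j,n}\}=\sup\,(U_J+C_{e,n}).
\label{swap}
\end{equation}

The \emph{winner} at $\theta$ is the least $j\in J$ for which $w(j)+C_{j,e}$ equals $U_J$ on some interval $[\theta,\theta+\varepsilon)$. The \emph{pieces} of $U_J$ are obtained by cutting $\Theta$ at the knots of $\ell_{j_0+1},\dots,\ell_e$ and wherever the winner changes. On each piece $U_J$ is a polynomial.

\begin{theorem}[Envelope Size]
\label{envelope}
There is a bound $K=2^{O(\sqrt{\log N\log\log N})}$ such that, for $m\le N$, the envelope $U_J$ has at most $bmK$ pieces. The pieces and their winners can be computed in time $O(bmK\log N)$.
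\end{theorem}

The $m$ functions may have about $bm^2$ pieces between them. The saving comes from the fact that their knots are shared.

\medskip
\noindent{\bf Proof 3:}
We use the following consequence of the theory of Davenport--Schinzel sequences \cite{sa}. Take $n\ge2$ polynomials, each restricted to an interval, and break ties by a fixed priority. Then the topmost of these arcs changes $O(n\log n)$ times.

Let $E(m)$ be the largest possible number of pieces. Then $E(1)=1$. Also $E$ is nondecreasing, because we may prepend indices of weight $-\infty$ and cells that are identically zero.

Let $k\ge2$ and $m=k^a$. Split $J$ into $k$ consecutive parts $J_1,\dots,J_k$ of size $m/k$, with last indices $e_1,\dots,e_k$. Ignore any part whose weights are all $-\infty$. Then $U_J$ is the maximum of the functions $U_{J_i}+C_{e_i,e}$. Cut each of these at the ends of the pieces of $U_{J_i}$ and at all knots of $\ell_{j_0+1},\dots,\ell_e$. This gives at most
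\[
T=k\,\bigl(E(m/k)+bm\bigr)
\]
arcs, each with a constant winner within its part. Break ties in favor of earlier parts. A new piece of $U_J$ can then begin only where the topmost arc changes.

List the left ends of the arcs in order, with multiplicity, and cut $\Theta$ at every $k$th one. There are at most $T/k+1$ slabs. Each meets at most $2k$ arcs: at most $k$ are present at its left end, and at most $k$ begin inside it. So each slab contains $O(k\log k)$ pieces, and $E(m)\le\mu T$ for some $\mu=O(\log k)$ with $\mu\ge2$.

Put $x_a=E(k^a)/(bk^a)$. We have shown that $x_a\le\mu(x_{a-1}+k)$, and $x_0\le1$. Hence $x_a\le3k\mu^a$. Rounding an arbitrary $m\le N$ up to a power of $k$ gives
\[
E(m)\le 3bm\,k^2\mu^{\,1+\log N/\log k}.
\]
The choice $k=2^{\lceil\sqrt{\log N\log\log N}\rceil}$ yields the bound $K$. We may assume $K\ge\log N$.

To compute $U_J$, split $J$ into halves $J'$ and $J''$, with $e'$ the last index of $J'$, and use
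\[
U_J=\max\{U_{J'}+C_{e',e},\ U_{J''}\}.
\]
Compute the two envelopes recursively, and compute $C_{e',e}$ by pairwise merging in time $O(bm\log N)$. One scan of the three lists finds the maximum and its winners. Join adjacent intervals that have the same winner and are not separated by a knot of a cell. Each of the $O(\log N)$ levels of the recursion costs $O(bmK)$. \hfill$\Box$

\medskip
It remains to schedule the batches, so that every admissible pair $(j,n)$ is considered and every envelope is ready in time. We treat each of the $\rho$ ranges of the penalty separately. Let one such range be $1\le A\le n-j\le B\le N$, with $\beta(n-j)=\beta_0+\beta_1(n-j)$ on it. Put $w(j)=\opt(j)+\beta_1j$. The contribution of this range to (\ref{rec}) is $M(n)-\beta_0-\beta_1n$, where
\begin{equation}
M(n)=\max_{\substack{j\ge0\\ A\le n-j\le B}}\{w(j)+\sup C_{j,n}\}.
\label{window}
\end{equation}
An empty maximum is $-\infty$. \emph{Step} $n$ of the algorithm below begins when $\ell_n$ is read, and step $0$ sets $\opt(0)=0$.

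\begin{enumerate}
\item \emph{Tracks.} Start with $\delta=A$. While $\delta\le B$, put
\begin{equation}
s=1+\left\lfloor\tfrac12\min\{\delta-A,\ B-\delta\}\right\rfloor,
\label{track}
\end{equation}
create a \emph{track} $(\delta,s)$, and increase $\delta$ by $s$.

\item \emph{Sliding sums.} For each track put $\gamma=\delta-2s+1$. Keep $C_{\max(0,n-\gamma),\,n}$ in a structure of Theorem~\ref{dynamic}. To do so, add $\ell_n$ at the start of step $n$, and subtract $\ell_{n-\gamma}$ if $n>\gamma$.

\item \emph{Batches.} For each track and each $a=0,1,\dots$, let $J=\{as,\dots,e\}$ with $e=as+s-1$, and let $n_0=e+\gamma$. Skip this batch if all its weights are $-\infty$. Otherwise:
\begin{itemize}
\item At the end of step $n_0$, copy the sliding sum of the track.
\item At each step $n=n_0+1,\dots,n_0+3s-2$, add $\ell_n$ to the copy.
\item During steps $n_0+1,\dots,n_0+s$, also compute $U_J$ and add it to the copy. Do a fraction $1/s$ of the worst-case work in each step, always finishing an $\mathit{Add}$ once begun.
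\item At each step $n=n_0+s,\dots,n_0+3s-2$, after the work above, call $\mathit{Sup}$ on the copy. Report its value, and the winner of the piece of $U_J$ that contains the interval returned.
\end{itemize}

\item \emph{Output.} Take $M(n)$ to be the largest value reported at step $n$. Set $\opt(n)$ to the largest of the $\rho$ numbers $M(n)-\beta_0-\beta_1n$, and save the corresponding winner $j$.

\item \emph{Backtracking.} When a partition of the first $n$ cells is wanted, follow the saved indices from $n$ down to $0$.
\end{enumerate}

\begin{theorem}
\label{main}
For any fitness of the form (\ref{fit}), this deterministic algorithm computes $\opt(n)$ and a maximizing $j$ in (\ref{rec}) before reading cell $n+1$. Its worst-case delay is $O(\rho\,b\,\Delta)$, with $\Delta$ as in (\ref{delta}). In particular it finds an optimal partition of $N$ cells, or reports that every partition has fitness $-\infty$, in time $O(\rho\,bN\Delta)$.
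\end{theorem}

\noindent{\bf Proof 4:}
We use induction on $n$, assuming that $\opt(j)$ is correct for $j<n$. By (\ref{track}), each track satisfies
\begin{equation}
\delta-2(s-1)\ge A,\qquad \delta+2(s-1)\le B.
\label{room}
\end{equation}
Since $A\ge1$, this gives $\gamma\ge0$. So $n_0\ge e$, and all weights of a batch are known at the end of step $n_0$.

At that moment the sliding sum is $C_{e,n_0}$. Additions commute, so at each step $n$ at which the batch reports, its copy represents $U_J+C_{e,n}$. By (\ref{swap}), the value reported is the maximum of $w(j)+\sup C_{j,n}$ over $J$.

The left end of every piece of $U_J$ was the position of an $\mathit{Add}$. Hence the interval returned by $\mathit{Sup}$ lies in a single piece, say with winner $j$. On that interval the copy equals $w(j)+C_{j,n}$, so this $j$ attains the maximum.

Since $n_0+s=as+\delta$, the batch reports exactly when
\begin{equation}
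as+\delta\le n\le as+\delta+2s-2 .
\label{report}
\end{equation}
For such $n$ and for $j\in J$, we have $\delta-s+1\le n-j\le\delta+2s-2$. By (\ref{room}) these lengths lie in $[A,B]$. Thus no reported value exceeds the right side of (\ref{window}).

Conversely, let $j\ge0$ have finite weight, with $A\le n-j\le B$. The ranges $[\delta,\delta+s-1]$ of the tracks partition the integers in $[A,B]$, so one of them contains $n-j$. On that track take $a=\lfloor j/s\rfloor$. Then $j\in J$ and (\ref{report}) holds, so $j$ is accounted for. Hence $M(n)$ is correct, and by (\ref{rec}) so is $\opt(n)$.

We now bound the delay. While $\delta-A\le B-\delta$, each new track multiplies $\delta-A+1$ by at least $3/2$. After that, each new track at least halves $B-\delta$, until it becomes negative. So there are $O(\rho\log N)$ tracks in all.

A track starts a batch every $s$ steps, and each batch lasts $3s-2$ steps. So at most three batches of a track are active in any step. By Theorem~\ref{envelope}, preparing a batch takes $O(bsK\log N)$ ordinary operations and at most $bsK$ additions, spread over $s$ steps. One step of one track therefore needs $O(bK\log N)$ ordinary operations and $O(bK)$ operations of Theorem~\ref{dynamic}. This includes the sliding sum and the binary searches for winners.

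The history of any copy contains at most $H=O(bNK)=L^{O(1)}$ additions, so each operation of Theorem~\ref{dynamic} costs $2^{O(\sqrt{\log L})}$. The delay is
\[
O(\rho\,bK\log^2N)\cdot2^{O(\sqrt{\log L})}=O(\rho\,b\,\Delta).
\]
Backtracking takes constant time per block. \hfill$\Box$

\section{Applications}
\label{apps}

For robust segmentation of observations $y_i$, take $\ell_i(\theta)=-\phi(y_i-\theta)$ with $\phi$ a loss function. Theorem~\ref{main} gives delay $N^{o(1)}$ for squared error, absolute error, and the quantile and Huber losses. It gives the same for nonconvex losses such as the truncated quadratic ($d=2$, $b=3$), Hampel's loss ($d=2$, $b=7$) and Tukey's bisquare ($d=6$, $b=3$). For all of these it is enough that $\Theta$ contain the data, and the running time does not depend on the length of $\Theta$. For the truncated quadratic, the total time falls from the $O(N^3)$ of \cite{robust} to $N^{1+o(1)}$. The bound is unchanged if blocks are required to have a minimum or maximum length.

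The computation of (\ref{window}) accepts any weights, provided $w(j)$ is known by the end of step $j$. Taking them from the optimum with one block fewer gives the best partitions into exactly $1,\dots,k$ blocks, with delay $O(k\rho\,b\,\Delta)$. Also, because the delay bound holds in the worst case, a log of memory writes allows the latest cell to be withdrawn at the same cost. This can be repeated to any depth.

Any real-valued additive fitness has the form (\ref{fit}) with $b=O(N)$. Suppose $|g|\le\Gamma$, and divide $\Theta$ into one subinterval for each block $(j,n]$. On that subinterval put $\ell_i=c_i-c_{i-1}$, where
\[
c_j=-2\Gamma,\qquad c_n=2\Gamma+g(j,n),
\]
and all other $c_i$ are zero. There the block $(j,n]$ has sum $4\Gamma+g(j,n)\ge3\Gamma$, while every other block has sum at most $3\Gamma$. So (\ref{fit}) holds with the constant penalty $4\Gamma$. Each $\ell_i$ is nonzero on at most $2N$ subintervals. Theorem~\ref{main} then gives $N^{2+o(1)}$, which is the bound of \cite{jackson} up to a subpolynomial factor. For every $b$, with $\rho=1$, the total time is within a factor $O(\Delta)$ of the input size $bN$.

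Finally, the proofs use little about polynomials. They apply to any $(d+1)$-dimensional space of continuous functions on $[\theta_-,\theta_+]$ that contains the constants and whose nonzero members have at most $d$ zeros. Continuity of interpolation then replaces Lagrange's formula. One must assume unit cost for evaluating a member, finding its zeros, maximizing it on an interval, and finding the common support of $d+1$ elementary objects. The span of $1$, $\theta$ and $\log\theta$ on a positive interval is such a space. It covers Poisson likelihoods and their truncations.

\section{Conclusion}

For one-parameter piecewise polynomial models of bounded degree and with boundedly many pieces per cell, the quadratic cost of optimal partitioning can be reduced to $N^{1+o(1)}$. The algorithm of \cite{jackson} is exact and deterministic, chooses the number of blocks, runs in real time, and admits a minimum block size. All of these properties are kept, and the bound holds separately for every cell.

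The result concerns worst-case operation counts with exact real arithmetic. Its constants grow quickly with $d$, and we make no claim that it outperforms pruning on ordinary data. It gives no speedup for models with several continuous parameters per block, or for fitness functions that integrate over $\theta$. We do not know whether the delay can be made polylogarithmic for every fixed degree.

\end{document}
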